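\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newcommand{\x}{\mathbf{x}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\nm}[1]{|\!|\!|#1|\!|\!|}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newenvironment{sketch}{\noindent{\em Sketch of the proof\/}.}{{ $\Box$}\smallskip\par}
\newenvironment{prf}{\noindent{\em Proof\/}.}{{ $\Box$}\smallskip\par}

\title{Boosting with exponentially small bias from a single dataset}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the bias that least-squares boosting acquires by fitting every tree to the same data, and shows how to remove it. For two prescribed stumps on two Bernoulli features, Prokhorenkova et al.\ proved that this bias is of order $1/n$, and that it is exponentially small if each stump gets its own dataset. We allow any distribution with a square-integrable target, any step size $\alpha\le1$, and any $T$ prescribed tree structures whose leaves have probability at least $p$. We prove an exact formula for the bias and show that its worst-case order is $\alpha T/(np)$. We then correct the leaf values, using one dataset and $O(nT)$ expected time, so that the bias becomes $e^{-\Omega(np)}$ while the mean squared error keeps its minimax order. The correction requires only $np\gtrsim\alpha T+\log(nT)$. Both the exponent and the linear dependence on $\alpha T$ are optimal up to constant factors.
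\end{abstract}

\section{Introduction}\label{sec:intro}

Gradient boosting~\cite{friedman2001} is a standard method for learning from tabular data. It adds trees to a model one at a time and fits each of them to the current residuals. These residuals come from the examples on which the model was trained, so they differ systematically from residuals on new examples. In the paper that introduced CatBoost, Prokhorenkova et al.~\cite{catboost} named this effect \emph{prediction shift}. Their Theorem~1 shows, in an example with two stumps, that it biases the model and that a fresh dataset for each tree makes the bias exponentially small.

That theorem leaves two questions open. Real ensembles contain thousands of trees on dependent features, so one needs to know how the shifts accumulate. Also, thousands of independent datasets are never available, so one would like an exponentially small bias from just one. Ordered boosting, the remedy proposed in~\cite{catboost}, does not achieve this: its bias is of order $1/n$ already for the two stumps (Proposition~\ref{prop:ordered}).

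We answer both questions. In Section~\ref{sec:shift}, we express the bias exactly through the shifts of individual trees and obtain matching upper and lower bounds. In Section~\ref{sec:corrected}, we present \emph{corrected boosting} and our main result, Theorem~\ref{thm:main}. It gives a bias that is exponentially small in the size of the whole dataset, with constants independent of the number of trees. As in~\cite[Theorem~1]{catboost}, the loss is quadratic and the tree structures are prescribed. Greedily chosen splits are covered for a fixed number of trees (Corollary~\ref{cor:greedy}).

\section{Background}\label{sec:background}

Let $\D=\{z_1,\dots,z_n\}$, $n\ge2$, consist of independent examples $z_i=(\x_i,y_i)$ from an unknown distribution $P$. We scale the target so that $\E y^2\le1$, and we write $\|\cdot\|$ for the norm of $L^2(P)$. The letters $c,C$ denote positive absolute constants that may change from line to line.

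A \emph{tree structure} is a finite partition of the feature space into \emph{leaves}. We fix $T$ structures and assume that each leaf $R$ has $P(R)\ge p>0$. Structures that are drawn at random or learned on other data are covered by conditioning on them. Let $V_t$ be the space of functions constant on the leaves of tree $t$, and let $\Pi_t$ be the orthogonal projection of $L^2(P)$ onto $V_t$. For a step size $\alpha\in(0,1]$ and a sequence $a=(a_1,\dots,a_T)$, put
\[
F_t[a]=\alpha\sum_{s\le t}a_s,\qquad F_0[a]=0 .
\]

\emph{Plain boosting} builds $h=(h_1,\dots,h_T)$ and returns $F=F_T[h]$. The value of $h_t$ in a leaf is the average of the residuals $y_i-F_{t-1}[h](\x_i)$ over the examples in this leaf, and it is zero if there are none. \emph{Population boosting} replaces the averages by expectations:
\begin{equation}\label{eq:pop}
h^*_t=\Pi_t\bigl(y-F_{t-1}[h^*]\bigr),\qquad F^*=F_T[h^*].
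\end{equation}
We call $\E\hat F-F^*$ the \emph{bias} of a model $\hat F$. This definition isolates the effect of reusing the data. Indeed, if each tree is fitted to a fresh dataset, then the expected model follows~\eqref{eq:pop}, except that each leaf value is multiplied by the probability that the leaf is nonempty. Our bounds involve the quantity
\[
\varepsilon=\frac{1+\alpha T}{np}.
\]

\section{Prediction shift}\label{sec:shift}

\subsection{Related work on prediction shift}

The distortion of training residuals was addressed by iterated bagging~\cite{breiman2001} and by subsampling~\cite{friedman2002}. It was quantified in~\cite{catboost} for the following \emph{two-stump example}. The features $x^1,x^2$ are independent Bernoulli$(1/2)$ variables, $y=c_1x^1+c_2x^2$, $T=2$, $\alpha=1$, and tree $t$ splits on $x^t$. Here $F^*=y$. By~\cite[Theorem~1]{catboost}, two independent datasets of size $n$ give bias $O(2^{-n})$, whereas plain boosting has bias $-c_2(x^2-\frac12)/(n-1)+O(2^{-n})$.

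Other analyses of boosting have different goals. The bias in~\cite{buhlmann} is the smoothing error of a linear learner for a fixed design. Limit theorems for modified algorithms are proved in~\cite{boulevard,ustimenko,dombry}. Tiomoko~\cite{tiomoko} computes high-dimensional limits of test accuracy for Gaussian mixtures, mainly with linear base learners. Sudjianto and Zhang~\cite{sudjianto} derive error covariances for boosting with fixed trees, conditionally on the design. We are not aware of an earlier sharp bound on $\E F-F^*$ for general distributions and long ensembles.

\subsection{Analysis of prediction shift}

Let us add an independent example $z_0$ to $\D$ and denote by $h^+$ the result of plain boosting on the enlarged dataset. The \emph{shift of tree $t$} is the function
\[
\delta_t(z)=\E\bigl(h^+_t(\x_0)-h_t(\x_0)\mid z_0=z\bigr).
\]
It compares the expected predictions at an example with and without this example in the training set. Shifts are turned into bias by the linear map
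\[
\BB[a]=\alpha\sum_{t=1}^T\Bigl((I-\alpha\Pi_T)\cdots(I-\alpha\Pi_{t+1})(I-\Pi_t)-I\Bigr)a_t .
\]

\begin{thm}\label{thm:plain}
1. The bias of plain boosting is exactly $\E F-F^*=\BB[\delta]$.\\
2. If $np\ge21\log n$, then $\|\E F-F^*\|\le 9\alpha T/(np)$ for every $T$.\\
3. For any $n,T,\alpha,p$ with $T\ge2$, $\alpha T\ge1$, $p\le1/2$ and $np\ge2$, there are a distribution and tree structures such that $\|\E F-F^*\|\ge\frac1{50}\min\{1,\alpha T/(np)\}$.
\end{thm}

Thus the shifts accumulate at most linearly, however the trees interact, and linear growth does occur. For instance, extend the two-stump example to $T$ independent Bernoulli$(1/2)$ features, one per stump, with $y=\sum_tc_tx^t$. Then
\begin{equation}\label{eq:stumps}
\E F(\x)=\sum_{t=1}^Tc_tx^t-\sum_{t=1}^T\Bigl(1-\Bigl(1-\frac1{n-1}\Bigr)^{t-1}\Bigr)c_t\Bigl(x^t-\frac12\Bigr)+O\Bigl(2^{-n}\sum_t|c_t|\Bigr).
\end{equation}
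For $T=2$ this is the formula of~\cite{catboost}. A stump whose index is comparable to $n$ loses a constant fraction of its signal. Theorem~\ref{thm:plain} and Equation~\eqref{eq:stumps} are proved in Appendix~\ref{app:plain}.

\smallskip
\begin{sketch}
After a tree is fitted, its errors sum to zero in each leaf. By exchangeability, this gives a closed recursion for $\E h_t$ driven by the shifts, and its solution is Part~1. For Part~2, we use a leave-one-out stability argument in the spirit of~\cite{bousquet}. The extra example perturbs one leaf of each tree, and an energy inequality shows that later trees amplify these perturbations by at most a factor of $2$ in mean square. For Part~3, we spend half of the trees on irrelevant features, which absorb a part of the signal.
\end{sketch}

\paragraph{Ordered boosting}
Algorithm~1 of~\cite{catboost} orders the examples at random and computes the residual of each example from a model trained on its predecessors. No target then enters its own prediction, but the final model is still biased (see Appendix~\ref{app:ordered}).

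\begin{prop}\label{prop:ordered}
In the two-stump example, ordered boosting with zero values in empty leaves has bias $\frac1n\bigl(c_1+c_2+c_2(x^2-\frac12)\bigr)+O(n^{-2})$.
\end{prop}

\section{Corrected boosting}\label{sec:corrected}

\subsection{Related work on bias correction}

Our algorithm is assembled from known devices. Fitting fixed trees in turn is a Gauss--Seidel sweep, that is, the solution of a triangular linear system~\cite{buja,sudjianto}. Expanding an inverse matrix around a pilot estimate, and estimating the terms on independent data, is the basis of higher-order influence function estimators~\cite{robins,liu}. Related expansions for smooth functionals are developed in~\cite{zhouli}. The closest construction we know is that of Chang and Kuchibhotla~\cite{chang}, who use a single sample split and treat, among other examples, precision matrices and linear regression. Replacing a series by one randomly chosen, reweighted term is also standard~\cite{rhee,chopin}. For the jackknife in growing dimension, see~\cite{lin}.

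For fixed $T$ and $p$, these methods make a very small bias unsurprising. Our contribution is a guarantee that holds for all structures until $\alpha T$ is a constant fraction of $np$, with only two moments of the target. The Gram matrix of the leaves may be singular, and its dimension may be exponential in $np$. A direct perturbation bound in the Euclidean norm of the sequence of trees would require $np\gtrsim(\alpha T)^2$.

\subsection{The algorithm}

Let $\HH=V_1\times\dots\times V_T$. For $z=(\x,y)$, put $\xi_t(z)=\1_R/P(R)\in V_t$, where $R$ is the leaf of tree $t$ that contains $\x$. Define an operator $M_z$ on $\HH$ and a vector $b_z\in\HH$ by
\[
(M_zu)_t=\bigl(u_t(\x)+F_{t-1}[u](\x)\bigr)\,\xi_t(z),\qquad (b_z)_t=y\,\xi_t(z).
\]
A subscript $B\subseteq\D$ denotes the average over $z\in B$, and $M=\E M_z$, $b=\E b_z$. Since $\E f(z)\xi_t(z)=\Pi_tf$, we have $(Mu)_t=u_t+\Pi_tF_{t-1}[u]$. Hence $M$ is invertible and $h^*=M^{-1}b$. In the same way, plain boosting on a set $B$ that meets all leaves gives $M_B^{-1}b_B$.

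Let $B_0$ be one half of $\D$, called the \emph{pilot}, and let $B$ be the other half. For $k\ge1$, divide $B$ by index into batches $B_1,\dots,B_k$ whose sizes differ by at most one. We abbreviate the subscript $B_j$ to $j$ and set
\begin{equation}\label{eq:U}
h^0=M_0^{-1}b_0,\qquad U_k=(I-M_0^{-1}M_k)\cdots(I-M_0^{-1}M_2)\,M_0^{-1}(b_1-M_1h^0).
\end{equation}
Given the pilot, $U_k$ is an unbiased estimate of the $k$-th term of the Neumann series for $h^*-h^0$. Each batch serves all $T$ trees at once. Algorithm~\ref{alg:main} uses $U_1$ and one random further term, truncated at
\[
K=\lfloor\kappa np\rfloor,\qquad\kappa=10^{-8}.
\]
We have not optimized the constants. The output is an ensemble with the original tree structures.

\begin{algorithm}[h]
\SetKwInOut{Input}{input}
\Input{$\D$, tree structures, $\alpha$, $p$}
$h\leftarrow$ plain boosting on $\D$\;
$\D'\leftarrow$ the first $\lfloor n/2\rfloor$ examples, $\D''\leftarrow$ the remaining ones\;
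\lIf{$\D'$ or $\D''$ misses some leaf}{\Return $\tilde F=F_T[h]$}
\For{$(B_0,B)\in\{(\D',\D''),(\D'',\D')\}$}{
draw $k\in\{2,3,\dots\}$ with probability $2^{1-k}$\;
$g^B\leftarrow h^0+U_1$\;
\lIf{$k\le K$}{$g^B\leftarrow g^B+2^{k-1}U_k$}}
$g\leftarrow\bigl(|\D'|\,g^{\D'}+|\D''|\,g^{\D''}\bigr)/n$\;
\lIf{$\alpha|g_t-h_t|>2^K$ in some leaf of some tree $t$}{\Return $\tilde F=F_T[h]$}
\Return $\tilde F=F_T[g]$\;
\caption{Corrected boosting}\label{alg:main}
\end{algorithm}

\paragraph{Complexity}
The unknown probabilities $P(R)$ cancel in~\eqref{eq:U}. Indeed, $M_0^{-1}$ is applied only to vectors with components $v_t=|B_j|^{-1}\sum_{z_i\in B_j}\rho_{ti}\,\xi_t(z_i)$, where the numbers $\rho_{ti}$ are known. Then $u=M_0^{-1}v$ is found for $t=1,\dots,T$ from
\[
u_t(R)=\frac1{|B_0\cap R|}\Bigl(\frac{|B_0|}{|B_j|}\sum_{z_i\in B_j\cap R}\rho_{ti}-\sum_{z_i\in B_0\cap R}F_{t-1}[u](\x_i)\Bigr).
\]
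Once the examples are matched to leaves, such a pass takes $O(nT)$ arithmetic operations. The term $U_k$ needs $k$ passes and $\E k=3$. So the expected cost is $O(nT)$, as for plain boosting.

\subsection{Analysis of corrected boosting}

Let $\eta_z=M^{-1}(b_z-M_zh^*)$ be the influence of an example $z=(\x,y)$ on the sequence of trees. Let $d_t(z)=(\eta_z)_t(\x)$ be its influence on its own prediction by tree $t$. The sequence $d$ does not depend on $n$.

\begin{thm}\label{thm:main}
There is an absolute constant $C_0$ such that the following holds whenever
\begin{equation}\label{eq:cond}
np\ge C_0\bigl(\alpha T+\log(nT)\bigr).
\end{equation}
1. Corrected boosting satisfies $\|\E\tilde F-F^*\|\le Ce^{-cnp}$.\\
2. Plain boosting satisfies $\bigl\|\E F-F^*-\frac1n\BB[d]\bigr\|\le C\varepsilon^2$.\\
3. Both $\E\|F-F^*\|^2$ and $\E\|\tilde F-F^*\|^2$ are at most $C\varepsilon$, and $\E\|\tilde F-F\|^2\le C\varepsilon^2$.
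\end{thm}

The first two parts correspond to the two parts of~\cite[Theorem~1]{catboost}. Part~1 dispenses with independent datasets. If $n$ examples are instead divided among the trees, then a leaf of probability $p$ is empty with probability $(1-p)^{n/T}$, so the exponent loses a factor of $T$. Part~2 gives the leading term of the bias for every distribution. In the two-stump example, with $f=c_2(x^2-\frac12)$, one finds $d_1=2f$, $d_2=-f$ and $\BB[d]=-f$, in agreement with~\cite{catboost}.

By Part~3, the correction moves the model by $O(\varepsilon)$, which is the order of the bias it has to remove. We do not claim that it lowers the error of a single model. The gain appears, for example, when models trained on $N$ independent datasets are averaged. The mean squared error is then at most $C\varepsilon/N+Ce^{-cnp}$ with the correction, while without it the error can stay above $c\varepsilon^2$ for all $N$ by Theorem~\ref{thm:plain}. The full proof of Theorem~\ref{thm:main} is in Appendix~\ref{app:main}.

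\smallskip
\begin{sketch}
Both models expand into products of the centered operators $M^{-1}M_B-I$, in which the pilot may occur many times. We measure a sequence of trees by a Hilbert norm that includes its partial sums and discounts time over a horizon $\lambda$. In this norm, one example has variance $O((1+\lambda)/p)$. For a product of length $\ell$ we take $\lambda=\alpha T/\ell$. The Hoeffding decomposition then bounds its second moment by $(C(\alpha T+\ell)/(np))^{\ell}$, with no dependence on the dimension of $\HH$. Hence the series can be continued up to order $K\asymp np$ at no cost in the order of the variance, and its remainder is exponentially small in $K$.
\end{sketch}

\paragraph{Lower bounds}
The next theorem, proved in Appendix~\ref{app:lower}, applies to every estimator $\hat F$, possibly randomized, based on $n$ examples. Suprema are over the distributions with $\E y^2\le1$ and all leaf probabilities at least $p$.

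\begin{thm}\label{thm:lower}
Let $\alpha T\ge1$ and $p\le1/3$.\\
1. There are tree structures for which $\sup\E\|\hat F\|^2\le V$, $V\ge1$, implies $\sup\|\E\hat F-F^*\|\ge e^{-73np}/(250\sqrt V)$.\\
2. There are tree structures for which $\sup\E\|\hat F-F^*\|^2\ge c\min\{1,\varepsilon\}$.
\end{thm}

So the exponent $np$ is optimal among estimators with bounded second moment, and the mean squared error $\varepsilon$ is minimax. Moreover, $F^*$ cannot be estimated to arbitrary accuracy by any method once $\alpha T$ is of order $np$.

\paragraph{Greedy splits}
Finally, let the structures be chosen on $\D$ itself by the least-squares criterion, tree by tree or split by split, from a fixed finite family with leaf probabilities at least $p$. Define $F^*$, $\BB$ and $d$ by the structures that the same rule selects on $P$. The following is proved in Appendix~\ref{app:greedy}.

\begin{cor}\label{cor:greedy}
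Assume that $\x$ takes finitely many values, $y$ is bounded, and the rule meets no ties when run on $P$. Fix $P$, $T$, $\alpha$ and let $n\to\infty$. Then greedy boosting has bias $\BB[d]/n+O(n^{-2})$. Algorithm~\ref{alg:main}, applied to the selected structures and the same dataset, has bias $O(e^{-c'n})$ for some $c'>0$ that depends on the problem.
\end{cor}

\section{Conclusion}

In this paper, we showed that reusing the data biases least-squares boosting by an amount of worst-case order $\alpha T/(np)$. Fresh data are not needed to remove this bias: correcting the leaf values makes it exponentially small, with an exponent of optimal order and a constant factor in expected running time. Our results are theoretical, and the constants in Theorem~\ref{thm:main} are too conservative to guide practice. Other losses, and bounds for greedy splits that are uniform in $T$, remain open.

\appendix

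\section{Proof of Theorem~\ref{thm:plain}}\label{app:plain}

We use the following description of plain boosting. On the training examples, $h_t$ is the orthogonal projection $\hat\Pi_t$ of the residual vector onto the vectors constant on the leaves of tree $t$. Let $\|\cdot\|_\D$ be the Euclidean norm of the values on $\D$. Step $t$ decreases the residual sum of squares by $\alpha(2-\alpha)\|h_t\|_\D^2$. Therefore,
\begin{equation}\label{eq:train}
\sup_\x h_t(\x)^2\le\|h_t\|_\D^2\le\sum_{i=1}^ny_i^2,\qquad \alpha\sum_t\|h_t\|_\D^2\le\sum_{i=1}^ny_i^2 .
\end{equation}
The same holds for the enlarged dataset, so $\delta_t\in L^2(P)$.

\subsection{The exact formula}

For each leaf $R$ of tree $t$, we have $\sum_{i=0}^n\1_R(\x_i)\bigl(y_i-F_{t-1}[h^+](\x_i)-h_t^+(\x_i)\bigr)=0$. The summands have equal expectations by exchangeability, so the one with $i=0$ has expectation zero. Put $\bar h=\E h$. As $z_0$ is independent of $h$, we have $\E(h_t^+(\x_0)\mid z_0)=\bar h_t(\x_0)+\delta_t(z_0)$. Hence
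\[
\Pi_t\bigl(y-F_{t-1}[\bar h+\delta]-\bar h_t-\delta_t\bigr)=0 .
\]
By~\eqref{eq:pop}, the sequence $u=h^*-\bar h$ satisfies the assumption of Lemma~\ref{lem:B} below with $a=\delta$. This proves Part~1.

\begin{lem}\label{lem:B}
Let $a_t\in L^2(P)$ and $(Mu)_t=\Pi_t(a_t+F_{t-1}[a])$ for all $t$. Then $W_t=F_t[u]-F_t[a]$ satisfies
\begin{equation}\label{eq:W}
u_t=\Pi_ta_t-\Pi_tW_{t-1},\qquad W_t=W_{t-1}+\alpha(\Pi_ta_t-\Pi_tW_{t-1})-\alpha a_t ,
\end{equation}
and $F_T[u]=-\BB[a]$.
\end{lem}
\begin{prf}
Equations~\eqref{eq:W} follow from the definitions of $M$ and $W$. The second one reads $W_t=(I-\alpha\Pi_t)W_{t-1}-\alpha(I-\Pi_t)a_t$. Iterate it from $W_0=0$ and add $F_T[a]$.
\end{prf}

\subsection{The upper bound}

Each operator in the sum defining $\BB$ has norm at most $2$. So $\|\BB[\delta]\|\le2\alpha\sqrt T\,(\sum_t\|\delta_t\|^2)^{1/2}$. Since $2\sqrt{17}<9$, Part~2 follows from the next proposition.

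\begin{prop}
If $np\ge21\log n$, then $\sum_t\|\delta_t\|^2\le17\,T/(np)^2$.
\end{prop}
\begin{prf}
Let $n_t$ be the number of examples of $\D$ that share a leaf of tree $t$ with $\x_0$. Put
\[
u_t=h_t^+-h_t,\qquad \rho_t=y_0-F_{t-1}[h^+](\x_0)-h_t^+(\x_0),\qquad Y=\sum_{i=0}^ny_i^2 .
\]
Given $z_0$, the variable $n_t$ is binomial with success probability at least $p$, so $\E((n_t+1)^{-1}\mid z_0)\le1/(np)$. The conditional Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\|\delta_t\|^2\le\frac1{np}\,\E\,(n_t+1)u_t(\x_0)^2 .
\end{equation}

Comparing the leaf averages for the two datasets, we obtain $u_t=v_t-\hat\Pi_tF_{t-1}[u]$ on $\D$. Here $v_t\in\R^n$ equals $\rho_t/n_t$ on the $n_t$ examples above and is zero elsewhere. Lemma~\ref{lem:energy} below implies $\sum_t\|u_t\|_\D^2\le4\sum_{t:\,n_t\ge1}\rho_t^2/n_t$. If $n_t\ge1$, then $(n_t+1)u_t(\x_0)^2\le2\|u_t\|_\D^2$. If $n_t=0$, then $u_t(\x_0)^2=h_t^+(\x_0)^2\le Y$. Thus
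\begin{equation}\label{eq:loo}
\sum_t(n_t+1)u_t(\x_0)^2\le8\sum_{t:\,n_t\ge1}\frac{\rho_t^2}{n_t}+\sum_tY\1_{\{n_t=0\}} .
\end{equation}

The number $\rho_t$ is one of $n+1$ exchangeable coordinates of a vector whose squared norm is at most $Y$. Hence $\rho_t^2\le Y$ and $\E\rho_t^2\le1$. For any $i$, Markov's inequality for $2^{-n_t}$ gives
\[
\Prob(n_t<np/2\mid z_0,z_i)\le2^{np/2}(1-p/2)^{n-1}\le2e^{-np/7}\le2n^{-3}.
\]
The assumption forces $n\ge96$, so $\E Y\1_{\{n_t<np/2\}}\le2(n+1)n^{-3}\le1/(40np)$. Therefore the expectation of~\eqref{eq:loo} is at most $T(16+9/40)/(np)$. It remains to apply~\eqref{eq:cs}.
\end{prf}

\begin{lem}\label{lem:energy}
Let $\Pi_t$ be any orthogonal projections in a Hilbert space, and let $v_t$ lie in the range of $\Pi_t$. For every $W$,
\begin{equation}\label{eq:step}
\|W+\alpha(v_t-\Pi_tW)\|^2\le\|W\|^2-\alpha\|\Pi_tW\|^2+\alpha\|v_t\|^2 .
\end{equation}
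If $u_t=v_t-\Pi_tF_{t-1}[u]$ for all $t$, then $\sum_t\|u_t\|^2\le4\sum_t\|v_t\|^2$.
\end{lem}
\begin{prf}
The left side of~\eqref{eq:step} equals $\|W-\Pi_tW\|^2+\|(1-\alpha)\Pi_tW+\alpha v_t\|^2$, and the squared norm is convex. Summing~\eqref{eq:step} with $W=F_{t-1}[u]$ gives $\sum_t\|\Pi_tF_{t-1}[u]\|^2\le\sum_t\|v_t\|^2$, which implies the second claim.
\end{prf}

\subsection{The lower bound and Equation~\eqref{eq:stumps}}

Suppose that tree $t$ partitions the data by a feature uniform on $J$ values. The matrix $\E\hat\Pi_t$ is invariant under permutations of the examples and fixes constant vectors. Its trace is the expected number of nonempty leaves. So it multiplies vectors with zero sum by
\[
\mu=\frac{J-1-J(1-1/J)^n}{n-1}\in[0,1].
\]
Suppose that the first $m$ trees use such features, independent of each other and of the target. Let $\bar y$ be the sample mean of the targets. Given the targets, the expected residual of example $i$ after these trees is
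\begin{equation}\label{eq:resid}
(1-\alpha)^m\bar y+(1-\alpha\mu)^m(y_i-\bar y).
\end{equation}

For Part~3, take $J=\lfloor1/p\rfloor$ and $m=\lfloor T/2\rfloor\ge T/3$. Let $y$ be one more independent feature, uniform on $\{-1,1\}$, and let the last $T-m$ trees split on it. Together these trees add $\beta$ times the leaf averages of the residuals left by the first $m$ trees, where $\beta=1-(1-\alpha)^{T-m}\ge1-e^{-1/2}$. In particular, $F^*=\beta y$. The first $m$ trees are orthogonal to $y$ in $L^2(P)$. By~\eqref{eq:resid}, the conditional expectation of $\langle F,y\rangle$ is $\beta(1-\alpha\mu)^m$ if both signs occur among the targets. Otherwise it is $\beta(1-\alpha)^m/2$, which is not larger. Hence
\[
\|\E F-F^*\|\ge\beta\bigl(1-e^{-\alpha\mu m}\bigr).
\]
Since $J\ge2$ and $n/J\ge2$, we have $\mu\ge J(\frac12-e^{-2})/n\ge1/(6np)$. So $\alpha\mu m\ge\alpha T/(18np)$. Part~3 follows from the concavity of $1-e^{-s}$ and the inequality $(1-e^{-1/2})(1-e^{-1/18})>1/50$.

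For~\eqref{eq:stumps}, we have $J=2$, $\alpha=1$ and $\mu=(1-2^{1-n})/(n-1)$. By linearity, it suffices to treat $y=1$, for which $\E F=1-2^{-n}$, and $y=x^j-\frac12$. In the latter case, the split of a tree $t\ne j$ is independent of the current residuals, whose sample mean has expectation zero. So $\E h_t=0$. Equation~\eqref{eq:resid} gives $\E h_j(\x)=(1-\mu)^{j-1}(x^j-\frac12)+O(2^{-n})$. Finally, $m(1-\mu)^{m-1}\le1/\mu$ for all $m\ge1$, so replacing $\mu$ by $1/(n-1)$ costs $O(2^{-n})$ uniformly in $j$.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Notation and the main estimate}

Put $\Lambda=\alpha T$ and $\theta=1/400$. For large $C_0$, condition~\eqref{eq:cond} implies
\begin{equation}\label{eq:K}
K\ge8,\qquad e^{\Lambda/\theta}\le2^K,\qquad nT\le2^{K/8},\qquad 1/n\le\varepsilon\le1 .
\end{equation}
In particular, $\Lambda\le K$, $2^{-K}\le\varepsilon^2$ and $1/p\le n$. For $u\in\HH$ and a random element $w$ of $\HH$, define
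\[
\|u\|_\circ^2=\alpha\sum_t\|u_t\|^2+\|F_T[u]\|^2,\qquad \nm{w}=\bigl(\E\|w\|_\circ^2\bigr)^{1/2}.
\]
Let $S_z=M^{-1}M_z-I$. Then $\E S_z=0$, $\E\eta_z=0$ and $M_B=M(I+S_B)$.

Let $\Omega(B)$ be the event that, for each leaf $R$ of each tree, the fraction of $B$ lying in $R$ differs from $P(R)$ by at most $\theta P(R)$. Put $\Omega=\Omega(\D)\cap\Omega(\D')\cap\Omega(\D'')$. The three sets have at least $n/4$ examples each, and there are at most $nT$ leaves. Conditioning on one example changes a count by at most $1\le\theta np/8$. The Chernoff bound with relative deviation $\theta/2$ therefore gives, for every $i$,
\begin{equation}\label{eq:bad}
\Prob(\Omega^c\mid z_i)\le6nTe^{-\theta^2np/48}\le6nTe^{-13K}\le2^{-8K}.
\end{equation}
By~\eqref{eq:train}, $\sup_\x F(\x)^2\le\Lambda\sum_iy_i^2$. By construction, $\sup_\x|\tilde F(\x)-F(\x)|\le T2^K\le2^{2K}$. Also $\|F^*\|\le2$. Together with~\eqref{eq:bad}, this yields
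\begin{equation}\label{eq:off}
\E\,\1_{\Omega^c}\bigl(\|F-F^*\|^2+\|\tilde F-F^*\|^2\bigr)\le C2^{-4K}.
\end{equation}
So $\Omega^c$ is negligible in all parts of the theorem.

Let $B_0\in\{\D,\D',\D''\}$ and $0\le k\le K$. Let $B_1,\dots,B_k$ be batches with fixed indices, disjoint from each other and from $B_0$, each of size at least $n/(4k)$. The batches in~\eqref{eq:U} qualify, since $\lfloor n/(2k)\rfloor\ge n/(4k)$. A \emph{word of length} $\ell\ge\max\{k,1\}$ is a product
\[
w=S_{j_\ell}\cdots S_{j_2}\eta_{j_1},\qquad j_1,\dots,j_\ell\in\{0,\dots,k\},
\]
in which each nonzero index occurs at most once. The index $0$ may be repeated.

\begin{prop}\label{prop:word}
1. Every word of length $\ell$ satisfies $\nm{\1_{\Omega(B_0)}w}\le C\varepsilon^{\min\{\ell,4\}/2}\,10^{-\ell}$. For $\ell\le K$, this also holds without the indicator.\\
2. There is a norm $\|\cdot\|_\theta$ on $\HH$ such that $\|u\|_\circ\le2^K\|u\|_\theta$ and $\E\|\eta_0\|_\theta^2\le50^{-2}$, and in which $S_0$ has operator norm at most $1/50$ on $\Omega(B_0)$.
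\end{prop}

We first derive the theorem. The proposition is proved in Appendix~\ref{app:word}.

\subsection{Plain boosting}

On $\Omega$, we have $h-h^*=(I+S_\D)^{-1}\eta_\D=\sum_{\ell\ge1}(-S_\D)^{\ell-1}\eta_\D$. Proposition~\ref{prop:word} gives
\begin{equation}\label{eq:lin}
\nm{\eta_\D}\le C\sqrt\varepsilon,\qquad \nm{\1_\Omega(h-h^*-\eta_\D)}\le C\varepsilon .
\end{equation}
With~\eqref{eq:off}, this proves $\E\|F-F^*\|^2\le C\varepsilon$.

Now we compute the expectation. The words with $\ell\ge4$ contribute $O(\varepsilon^2)$ in total. In the first three words, dropping $\1_\Omega$ changes the expectation by $O(2^{-4K})$, by~\eqref{eq:bad} and the Cauchy--Schwarz inequality. Expand the averages in these words. A term in which some example occurs exactly once has zero mean, so
\[
\E\eta_\D=0,\qquad \E S_\D\eta_\D=\frac1n\,\E S_z\eta_z,\qquad \E S_\D^2\eta_\D=\frac1{n^2}\,\E S_z^2\eta_z .
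\]
By Lemma~\ref{lem:one} below with $\lambda=\Lambda$ and by~\eqref{eq:convert}, the last vector has $\|\cdot\|_\circ$-norm at most $e\sigma^4/n^2=16e\,\varepsilon^2$. The vector $u=\E S_z\eta_z$ satisfies $(Mu)_t=(\E M_z\eta_z)_t=\Pi_t(d_t+F_{t-1}[d])$. So $-F_T[u]=\BB[d]$ by Lemma~\ref{lem:B}. This proves Part~2.

\subsection{Corrected boosting}

Fix one of the two pairs $(B_0,B)$. On $\Omega(B_0)$, put
\[
G=(I+S_0)^{-1}=\sum_{i\ge0}(-S_0)^i,\qquad Z_j=I-M_0^{-1}M_j=G(S_0-S_j).
\]
We have $h^0-h^*=G\eta_0$, and
\[
M^{-1}(b_1-M_1h^0)=\eta_1-(I+S_1)G\eta_0=\eta_1-\eta_0+(S_0-S_1)G\eta_0 .
\]
Therefore,
\begin{equation}\label{eq:Uexp}
U_k=Z_k\cdots Z_2\,G(\eta_1-\eta_0)+Z_k\cdots Z_1\,G\eta_0 .
\end{equation}

\paragraph{Size of the correction}
Expanding every $G$ in~\eqref{eq:Uexp} represents $U_k$ as a signed sum of words. Counted by length, these words have the generating function
\[
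\Bigl(\frac{2s}{1-s}\Bigr)^k\Bigl(1+\frac s{1-s}\Bigr)=\sum_{\ell\ge k}2^k\binom\ell k s^\ell .
\]
For $k=1$, we have $B_1=B$. The difference $h^0+U_1-h^*-\eta_B=(G-I)\eta_1+Z_1G\eta_0$ contains no word of length $1$ and $2\ell-1$ words of each length $\ell\ge2$. So, multiplied by $\1_{\Omega(B_0)}$, it has norm at most $C\varepsilon$. The randomly chosen term, multiplied by the same indicator, has norm
\[
\Bigl(\sum_{k=2}^K2^{k-1}\nm{\1_{\Omega(B_0)}U_k}^2\Bigr)^{1/2}
\le C\varepsilon\sum_{k\ge2}2^{3k/2}\sum_{\ell\ge k}\binom\ell k10^{-\ell}
\le C\varepsilon\sum_{\ell\ge2}\Bigl(\frac{1+2^{3/2}}{10}\Bigr)^\ell\le C\varepsilon .
\]
Thus
\begin{equation}\label{eq:gB}
\nm{\1_{\Omega(B_0)}(g^B-h^*-\eta_B)}\le C\varepsilon,\qquad \nm{\1_{\Omega(B_0)}(g^B-h^*)}\le C .
\end{equation}
The weighted average of $\eta_{\D'}$ and $\eta_{\D''}$ is $\eta_\D$. Comparing~\eqref{eq:gB} with~\eqref{eq:lin}, we obtain
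\begin{equation}\label{eq:gh}
\nm{\1_\Omega(g-h)}\le C\varepsilon .
\end{equation}
The difference $\tilde F-F$ is either $F_T[g-h]$ or zero. So~\eqref{eq:off} and~\eqref{eq:gh} give $\E\|\tilde F-F\|^2\le C\varepsilon^2$, and Part~3 follows.

\paragraph{Bias}
The batches are independent of each other and of the pilot. Hence, on $\Omega(B_0)$,
\[
\E(U_k\mid B_0)=(I-G)^{k-1}G(h^*-h^0).
\]
The weight $2^{k-1}$ cancels the probability of drawing $k$. Summing over $k=1,\dots,K$ and using $I-G=GS_0$, we get
\[
\E(g^B-h^*\mid B_0)=(I-G)^K(h^0-h^*)=(GS_0)^KG\eta_0 .
\]
Part~2 of Proposition~\ref{prop:word} now gives $\|\E\1_{\Omega(B_0)}(g^B-h^*)\|_\circ\le2^K49^{-K}\le2^{-K}$. By~\eqref{eq:bad} and~\eqref{eq:gB}, replacing $\Omega(B_0)$ by $\Omega$ costs at most $C2^{-4K}$. Averaging over the two halves yields
\begin{equation}\label{eq:gbias}
\|\E\1_\Omega(g-h^*)\|_\circ\le C2^{-K}.
\end{equation}

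It remains to account for the two tests in Algorithm~\ref{alg:main} that return the plain model. The first one is never triggered on $\Omega$. Let $A\subseteq\Omega$ be the event that the second one is. For all $t$ and $\x$, we have $\alpha^2(g_t-h_t)(\x)^2\le\|g-h\|_\circ^2/p$. So $\|g-h\|_\circ\ge2^K/\sqrt n$ on $A$, and~\eqref{eq:gh} implies
\[
\E\1_A\|g-h\|_\circ\le\sqrt n\,2^{-K}\nm{\1_\Omega(g-h)}^2\le C2^{-K/2}.
\]
Combining this with~\eqref{eq:off} and~\eqref{eq:gbias}, we obtain $\|\E\tilde F-F^*\|\le C2^{-K/2}$. This proves Part~1.

\subsection{Proof of Proposition~\ref{prop:word}}\label{app:word}

For $\lambda>0$, let $\omega=\lambda/(\lambda+\alpha)$. For sequences $a$ and $W$ in a Hilbert space, and for $u\in\HH$, define
\begin{gather*}
|a|_\lambda^2=\alpha\sum_{t=1}^T\omega^{2(t-1)}\|a_t\|^2,\qquad
[W]_\lambda^2=\omega^{2T}\|W_T\|^2+\frac\alpha\lambda\sum_{t=1}^T\omega^{2t}\|W_t\|^2,\\
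\|u\|_\lambda^2=|u|_\lambda^2+\bigl[(F_t[u])_t\bigr]_\lambda^2 .
\end{gather*}
Then $\|\cdot\|_\lambda$ is a Hilbert norm on $\HH$. Since $\omega^{-T}\le e^{\Lambda/\lambda}$,
\begin{equation}\label{eq:convert}
\|u\|_\circ\le e^{\Lambda/\lambda}\|u\|_\lambda .
\end{equation}
We write $\sigma^2=4(1+\lambda)/p$. We build a word from right to left and follow its root mean square norm $(\E\|\cdot\|_\lambda^2)^{1/2}$. By Lemma~\ref{lem:one} below, the initial vector $\eta_j$ has norm at most $\sigma/\sqrt{|B_j|}$. A letter $S_j$ with $j\ne0$ is an average of independent centered operators, and it is independent of the pilot and of the letters to its right. By the same lemma, it multiplies the norm by at most $\sigma/\sqrt{|B_j|}$.

\paragraph{Short words}
For $\ell\le K$, take $\lambda=\Lambda/\ell$ and put
\[
\gamma=\frac{4\ell\sigma^2}n=\frac{16(\Lambda+\ell)}{np}\le\min\{32\kappa,\,16\ell\varepsilon\}.
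\]
All the sets $B_j$ have size at least $n/(4\ell)$, so the factors described above are at most $\sqrt\gamma$. A letter $S_0$ acts on a sum of terms that each depend on at most $\ell-1$ pilot examples. We condition on the other batches and apply Lemma~\ref{lem:degree} below with $m=|B_0|\ge n/4$. It shows that this letter multiplies the norm by at most $2\sqrt\gamma+\gamma\le3\sqrt\gamma$. Now~\eqref{eq:convert} gives $\nm{w}\le(3e\sqrt\gamma)^\ell$. We bound $j=\min\{\ell,4\}$ of these factors by $12e\sqrt{\ell\varepsilon}$ and the others by $1/20$. This yields $\nm{w}\le C\varepsilon^{j/2}\ell^2\,20^{-\ell}\le C\varepsilon^{j/2}10^{-\ell}$.

\paragraph{Part 2 and long words}
Take $\lambda=\theta$. Then $\|u\|_\circ\le2^K\|u\|_\theta$ by~\eqref{eq:K} and~\eqref{eq:convert}. Also, $\sigma^2/|B_j|\le20K/(np)\le50^{-2}$ for all $j\ge0$.

Let $Q_tf$ be the average of $f(\x)\xi_t(z)$ over $z\in B_0$, so that $(M_0u)_t=Q_t(u_t+F_{t-1}[u])$. Assume that $\Omega(B_0)$ holds. For $f\in V_t$, we have $\|Q_tf-f\|\le\theta\|f\|$. For $f\in V_s$ and $f'\in V_t$, the product $\langle f',Q_tf\rangle$ is the average of $ff'$ over $B_0$. By the Cauchy--Schwarz inequality, it is at most $(1+\theta)\|f\|\|f'\|$. Therefore,
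\[
\|((M_0-M)u)_t\|\le\theta\|u_t\|+3\alpha\sum_{s<t}\|u_s\| .
\]
Applying~\eqref{eq:sums} below to the scalar sequence $(\|u_t\|)_t$ gives $|(M_0-M)u|_\theta\le4\theta|u|_\theta$. By~\eqref{eq:inv}, $\|S_0u\|_\theta\le8\theta\|u\|_\theta=\|u\|_\theta/50$. This proves Part~2.

In this norm, every letter of $\1_{\Omega(B_0)}w$ contributes a factor of at most $1/50$. So, for $\ell>K$,
\[
\nm{\1_{\Omega(B_0)}w}\le2^K50^{-\ell}\le2^{-K}10^{-\ell}\le\varepsilon^2\,10^{-\ell}.
\]
The proposition is proved, subject to the next two lemmas.

\begin{lem}\label{lem:one}
For every $\lambda>0$, every sequence $a$ in a Hilbert space, and every $v\in\HH$,
\begin{gather}
\bigl|(F_{t-1}[a])_t\bigr|_\lambda^2\le\lambda\bigl[(F_t[a])_t\bigr]_\lambda^2\le\lambda^2|a|_\lambda^2,\label{eq:sums}\\
\|M^{-1}v\|_\lambda\le2|v|_\lambda .\label{eq:inv}
\end{gather}
Moreover, $\E\|\eta_z\|_\lambda^2\le\sigma^2$. For every $u\in\HH$ and every square-integrable $\HH$-valued function $f(z)$,
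\begin{equation}\label{eq:three}
\E\|S_zu\|_\lambda^2\le\sigma^2\|u\|_\lambda^2,\qquad
\|\E S_zf(z)\|_\lambda^2\le\sigma^2\,\E\|f(z)\|_\lambda^2,\qquad
\|S_zu\|_\lambda\le\sigma^2\|u\|_\lambda .
\end{equation}
\end{lem}
\begin{prf}
We start with a discounted energy inequality. Let $\Pi_t$ and $v_t$ be as in Lemma~\ref{lem:energy}, and let $W_0=0$ and $W_t=W_{t-1}+\alpha(v_t-\Pi_tW_{t-1})+\alpha a_t$. Young's inequality gives $\omega\|X+\alpha a_t\|^2\le\|X\|^2+\lambda\alpha\|a_t\|^2$ for any $X$. Together with~\eqref{eq:step}, this implies
\[
\omega\|W_t\|^2\le\|W_{t-1}\|^2-\alpha\|\Pi_tW_{t-1}\|^2+\alpha\|v_t\|^2+\lambda\alpha\|a_t\|^2 .
\]
We multiply by $\omega^{2(t-1)}$, use $\omega^{2t-1}=(1+\alpha/\lambda)\omega^{2t}$, and sum over $t$:
\begin{equation}\label{eq:disc}
[W]_\lambda^2+\bigl|(\Pi_tW_{t-1})_t\bigr|_\lambda^2\le|v|_\lambda^2+\lambda|a|_\lambda^2 .
\end{equation}
The first inequality in~\eqref{eq:sums} follows from the definitions. The second is~\eqref{eq:disc} with $\Pi_t=0$ and $v=0$. For $u=M^{-1}v$, we apply~\eqref{eq:disc} to $W_t=F_t[u]$ with $a=0$. As $u_t=v_t-\Pi_tW_{t-1}$, we get
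\[
\|u\|_\lambda^2\le2|v|_\lambda^2+2\bigl|(\Pi_tW_{t-1})_t\bigr|_\lambda^2+[W]_\lambda^2\le4|v|_\lambda^2,
\]
which is~\eqref{eq:inv}.

Below we use that $\|\xi_t(z)\|^2\le1/p$, and that $u_t(\x)^2\le\|u_t\|^2/p$ for $u_t\in V_t$. We have $(b_z-M_zh^*)_t=e_t(z)\xi_t(z)$, where $e_t=(I-\Pi_t)(y-F_{t-1}[h^*])$ has norm at most $1$. So~\eqref{eq:inv} gives $\E\|\eta_z\|_\lambda^2\le4\alpha/(p(1-\omega))=4(\lambda+\alpha)/p\le\sigma^2$.

For the first bound in~\eqref{eq:three}, note that $S_zu$ is the centered version of $M^{-1}M_zu$. Hence
\[
\E\|S_zu\|_\lambda^2\le4\,\E|M_zu|_\lambda^2\le\frac4p\Bigl(|u|_\lambda+\sqrt\lambda\,\bigl[(F_t[u])_t\bigr]_\lambda\Bigr)^2\le\sigma^2\|u\|_\lambda^2 .
\]
For the third bound, we apply~\eqref{eq:sums} to the scalar sequence $(u_t(\x))_t$ and obtain $|M_zu|_\lambda\le(1+\lambda)|u|_\lambda/p$. So the operator norm of $S_z$ is at most $\sigma^2/2+1\le\sigma^2$.

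For the second bound, we may assume $\E f=0$, since centering $f$ preserves the left side and does not increase the right side. Put $u=\E S_zf(z)=M^{-1}\E M_zf(z)$. Let $a_t(z)$ be the value of the function $f_t(z)\in V_t$ at the feature vector of $z$. Then $|a|_\lambda^2\le\E|f(z)|_\lambda^2/p$ and $(Mu)_t=\Pi_t(a_t+F_{t-1}[a])$. Take $W$ from Lemma~\ref{lem:B}. By~\eqref{eq:W} and~\eqref{eq:disc}, $[W]_\lambda^2+|(\Pi_tW_{t-1})_t|_\lambda^2\le(1+\lambda)|a|_\lambda^2$. Since $u_t=\Pi_ta_t-\Pi_tW_{t-1}$ and $F_t[u]=W_t+F_t[a]$,
\[
\|u\|_\lambda^2\le2|a|_\lambda^2+2\bigl|(\Pi_tW_{t-1})_t\bigr|_\lambda^2+2[W]_\lambda^2+2\lambda|a|_\lambda^2\le4(1+\lambda)|a|_\lambda^2\le\sigma^2\,\E\|f(z)\|_\lambda^2 .
\]
\end{prf}

The last lemma uses the splitting of a multiplication operator into creation, annihilation and conservation parts, an idea familiar from quantum probability~\cite{meyer}. We write $\|w\|_2^2=\E\|w\|_\lambda^2$.

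\begin{lem}\label{lem:degree}
Let $w$ be a sum of square-integrable $\HH$-valued functions, each depending on at most $r$ of the examples $z_1,\dots,z_m$. Then
\[
\Bigl\|\frac1m\sum_{i=1}^mS_{z_i}w\Bigr\|_2\le\Bigl(2\sigma\sqrt{\frac{r+1}m}+\frac{r\sigma^2}m\Bigr)\|w\|_2 .
\]
\end{lem}
\begin{prf}
Let $\E_i$ be the expectation over $z_i$. Say that a function has \emph{type} $J\subseteq\{1,\dots,m\}$ if it depends only on $(z_i)_{i\in J}$ and is annihilated by $\E_i$ for each $i\in J$. Functions of different types are orthogonal. The Hoeffding decomposition gives $w=\sum_{|J|\le r}w_J$, where $w_J$ has type $J$; we set $w_J=0$ for $|J|>r$. We have $\sum_iS_{z_i}w=\sum_J(A_J^++A_J^-+A_J^0)$, where
\[
A_J^+=\sum_{i\in J}S_{z_i}w_{J\setminus i},\qquad
A_J^-=\sum_{i\notin J}\E_i\bigl(S_{z_i}w_{J\cup i}\bigr),\qquad
A_J^0=\sum_{i\in J}(I-\E_i)\bigl(S_{z_i}w_J\bigr).
\]
All three functions have type $J$, because $\E S_z=0$. We apply the Cauchy--Schwarz inequality to the sums over $i$, and then the three bounds~\eqref{eq:three}, respectively, conditioning on all examples except $z_i$:
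\begin{align*}
\sum_J\|A_J^+\|_2^2&\le(r+1)\sigma^2\sum_J\sum_{i\in J}\|w_{J\setminus i}\|_2^2\le(r+1)m\sigma^2\|w\|_2^2,\\
\sum_J\|A_J^-\|_2^2&\le m\sigma^2\sum_J\sum_{i\notin J}\|w_{J\cup i}\|_2^2\le rm\sigma^2\|w\|_2^2,\\
\sum_J\|A_J^0\|_2^2&\le r^2\sigma^4\|w\|_2^2 .
\end{align*}
Orthogonality and the triangle inequality finish the proof.
\end{prf}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsection{Bias}

Let all trees split on one binary feature $x$. For $u\in[-1,1]$, let $P_u$ give the pairs $(x,y)=(1,p^{-1/2})$, $(1,0)$, $(0,0)$ the probabilities
\[
p/2,\qquad p(2+u)/2,\qquad 1-p(3+u)/2 .
\]
These distributions are admissible. We have $\sqrt p\,F^*(1)=\beta/(3+u)$, where $\beta=1-(1-\alpha)^T\ge1-1/e$. Also, $\sqrt p\,|f(1)|\le\|f\|$ for every function $f$ of $x$.

The function $\psi(u)=\E_u\sqrt p\,\hat F(1)$ is a polynomial in $u$. For complex $u$, summing over the three atoms gives
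\[
\sum_z\frac{|P_u(z)|^2}{P_0(z)}=1+\frac{p^2|u|^2}4\Bigl(\frac1p+\frac1{1-3p/2}\Bigr)\le1+\frac{p|u|^2}2 .
\]
So the Cauchy--Schwarz inequality under $P_0^{\otimes n}$ yields $|\psi(u)|\le\sqrt V e^{np|u|^2/4}$.

Let $s$ be the supremum of the norm of the bias, and put $\varphi(u)=(3+u)\psi(u)-\beta$. Then $|\varphi|\le4s$ on $[-1,1]$, $\varphi(-3)=-\beta$, and $|\varphi(u)|\le21\sqrt Ve^{73np}$ for $|u|\le17$. Let $\rho=3+2\sqrt2$. The map $\zeta\mapsto(\zeta+\zeta^{-1})/2$ sends the unit circle to $[-1,1]$, the point $-\rho$ to $-3$, and the circle of radius $\rho^2$ into the disc $|u|\le17$. Hadamard's three-circles theorem for $\varphi((\zeta+\zeta^{-1})/2)$, with radii $1,\rho,\rho^2$, gives
\[
\beta^2\le4s\cdot21\sqrt V e^{73np}.
\]
Since $(1-1/e)^2/84>1/250$, Part~1 follows.

\subsection{Mean squared error}

We use Assouad's method~\cite[Chapter~2]{tsybakov}. Take $m=\lfloor T/\lceil1/\alpha\rceil\rfloor\ge\alpha T/4$ independent features, each uniform on $J=\lfloor1/p\rfloor$ values. Let every tree partition the data by the values of one feature, and let every feature be used at least $\lceil1/\alpha\rceil$ times. Choose orthonormal centered functions $\phi_1,\dots,\phi_L$, each depending on one feature, where $L=m(J-1)\ge\alpha T/(12p)\ge n\varepsilon/24$.

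For $s\in\{-1,1\}^L$, let $y$ be $\tau\sum_is_i\phi_i(\x)$ plus independent centered Gaussian noise of variance $1/2$, where $\tau^2=1/(8\max\{n,L\})$. Then $\E y^2\le1$ and $F^*=\tau\sum_i\beta_is_i\phi_i$ with $\beta_i\ge1-1/e$. If two sign vectors differ in one coordinate, then the Kullback--Leibler divergence between the laws of $\D$ is $4n\tau^2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. So, for uniformly random $s$ and each $i$, we have $s_i\langle\hat F,\phi_i\rangle\le0$ with probability at least $1/4$. The average of $\E\|\hat F-F^*\|^2$ over $s$ is therefore at least $L\tau^2(1-1/e)^2/4\ge c\min\{1,\varepsilon\}$.

\section{Analysis of ordered boosting}\label{app:ordered}

Here we prove Proposition~\ref{prop:ordered}. The examples are i.i.d., so we may use their original order. The first stump of the final model is the plain one, and its expectation is $c_1x^1+c_2/2+O(2^{-n})$. In the leaf $\{x^2=t\}$, the second stump averages $y_i-\pi_i$, where $\pi_i$ is the prediction at $\x_i$ of the first stump fitted to examples $1,\dots,i-1$.

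Let $N$ be the number of examples in this leaf, and condition on its value, assuming $N\ge1$. An example chosen uniformly from the leaf has an index $i$ uniform on $\{1,\dots,n\}$. Each other example then lies in the leaf with probability $(N-1)/(n-1)$. Denote the resulting conditional mean of its second feature by $\nu_N$. The first features remain independent and uniform. Hence the conditional mean of $y_i$ is $c_1/2+c_2t$, and that of $\pi_i$ is $(1-2^{1-i})(c_1/2+c_2\nu_N)$.

Up to $O(2^{-n})$, the mean of $\nu_N$ is $\frac12-(t-\frac12)/(n-1)$ and the mean of $1-2^{1-i}$ is $1-2/n$. So, up to $O(2^{-n})$, the expected value of the second stump is
\[
\frac{c_1}2+c_2t-\Bigl(1-\frac2n\Bigr)\Bigl(\frac{c_1+c_2}2-\frac{c_2(t-\frac12)}{n-1}\Bigr)
=c_2\Bigl(t-\frac12\Bigr)+\frac{c_1+c_2+c_2(t-\frac12)}n+O(n^{-2}).
\]
Adding the first stump gives the claim.

\section{Corrected boosting with greedy splits}\label{app:greedy}

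Here we prove Corollary~\ref{cor:greedy}. Consider the finite vector of sample means of $\1_{\{\x=v\}}$ and $y\1_{\{\x=v\}}$, where $v$ runs over the values of $\x$. For any fixed sequence of earlier choices, the score of each candidate is a function of this vector, and it is continuous at the population value. There are finitely many comparisons and no ties. So the rule selects the population structures whenever the vector lies in some fixed neighborhood of its expectation. By Hoeffding's inequality, this fails with probability $O(e^{-c''n})$ for some $c''>0$.

Each of the two models always coincides with one of finitely many models with prescribed structures. For large $n$, all of these have bounded second moments by Part~3 of Theorem~\ref{thm:main}. By the Cauchy--Schwarz inequality, replacing the selected structures by the population ones changes the expectation by $O(e^{-c''n/2})$. Parts~1 and~2 of Theorem~\ref{thm:main} now give the result.

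\end{document}
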